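# Large-width training dynamics of deep α-Stable neural networks: feature learning on a Poisson tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide neural network (NN) with Gaussian initialization, in the neural tangent kernel (NTK) scaling, trains as a kernel machine. For α-Stable initializations, $\alpha\in(0,2)$, infinitely wide limits are known before training, while the results on training cover one hidden layer and do not identify a limit. We identify the limit at any depth, for smooth bounded activations, when all widths grow jointly and all parameters follow the gradient flow. Every limit point of the training trajectory, uniformly over $t\in[0,\infty]$, is the gradient flow of a nonlinear network carried by a Poisson weighted infinite tree. The training error vanishes at a deterministic linear rate for any distinct inputs. The limiting flow is unique, so that the whole sequence converges, for the logistic activation with any $\alpha\in(0,2)$ and for $\tanh$ with $\alpha<1$. For both activations and every $\alpha\in(0,2)$, we obtain the deep α-Stable NTK and show that features are learned in every layer. We also prove that the trained NN is not equivalent to regression with this kernel, or with any other.

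***Keywords:*** α-Stable distribution; deep neural network; feature learning; gradient flow; joint growth; neural tangent kernel; Poisson weighted infinite tree

## 1 Introduction

Much of the theory of neural networks (NNs) comes from letting the width grow. Consider a fully connected NN with input $x\in\mathbb R^d$, activation $\phi$, and $L\ge1$ hidden layers of width $m$:

$$
h^{(1)}_i(x)=\langle W^{(1)}_i,x\rangle+b^{(1)}_i,\qquad
h^{(l)}_i(x)=\frac1{m^{1/\alpha}}\sum_{j=1}^mW^{(l)}_{ij}\,\phi\big(h^{(l-1)}_j(x)\big)+b^{(l)}_i. \tag{1}
$$

Here $2\le l\le L+1$, and layer $L+1$ consists of the output neuron $f_m=h^{(L+1)}_1$. The initial weights and biases are i.i.d. symmetric α-Stable variables.

The Gaussian case $\alpha=2$ is well understood. The initial output converges to a Gaussian process (Neal, 1996). Training converges to regression with the neural tangent kernel (NTK), and its error decays at a linear rate (Jacot et al., 2018; Du et al., 2019; Arora et al., 2019). Individual hidden neurons do not move in this limit. Making them move requires a different scaling (Yang and Hu, 2021).

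Neal (1996) proposed $\alpha<2$ because some hidden neurons then keep a finite influence on the output, and can represent features. The law of (1) at initialization has since been studied by Der and Lee (2006), Bordino et al. (2022), Favaro et al. (2023) and Jung et al. (2023). Loría and Bhadra (2025) treat Bayesian inference in a related model.

Much less is known about training. For one hidden ReLU layer, Favaro et al. (2022) proved that the initial tangent kernel has a random $(\alpha/2)$-Stable limit, and that the training error decays at a linear rate on linearly independent inputs. They asked whether training is equivalent to regression with this kernel, and what happens in deep NNs whose widths grow jointly. The extension to deep NNs with general activations is raised in Favaro et al. (2023, Section 4.2). The other closely related work is Caron et al. (2025), who prove global convergence and feature learning for shallow Gaussian NNs with unequal deterministic node scalings.

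### 1.1 Our contributions

We answer both questions for bounded activations, the class considered by Neal. Start from the output neuron and follow its largest initial weights backwards, layer by layer. The neurons reached form a tree, whose weights converge to Poisson processes. Our main result, Theorem 4, shows that training converges to the gradient flow of a nonlinear network on this tree. The remaining neurons act through deterministic kernels, which set the metric of the flow. The convergence is uniform in time, so it includes the fully trained predictor. It holds along subsequences in general, and along the whole sequence under a condition that the logistic function satisfies for every $\alpha$.

We also prove that:

1. the tangent kernel at initialization converges to a deep α-Stable NTK, given by a recursion on the tree (Theorem 2);
2. the training error decays at a deterministic linear rate, for any distinct inputs (Theorem 3);
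3. neurons in every layer move by amounts of order one, and no kernel regression describes the trained predictor (Theorem 5).

The Gaussian arguments do not apply here. The rescaled weight matrices have operator norm of order $m^{1/\alpha}$, and the NN does not stay close to its linearization. Our proof has three main steps. The forward effect of the small weights is controlled uniformly over all reachable parameters, by a truncation adapted to each neuron. Their backward effect is controlled by the energy dissipated during training. Uniqueness comes from a recursive bound on how a subtree responds to the error signal it receives.

Several tools are borrowed. The tree is Aldous's Poisson weighted infinite tree (see Aldous and Steele, 2004), which Bordenave et al. (2011) identified as the local limit of heavy-tailed matrices. Peeling off layers with the contraction principle is standard in generalization theory (Bartlett and Mendelson, 2002). Bounding a moving kernel from below by a part that stays fixed is the method of Favaro et al. (2022) and Caron et al. (2025). The bound on the length of the training path follows Oymak and Soltanolkotabi (2019).

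### 1.2 Organization of the paper

Section 2 constructs the tree network and relates it to (1). Section 3 states the results on training, and Section 4 discusses their scope. The proofs are in Appendix A. Appendix B lists the published results that they use.

## 2 Deep α-Stable NNs and their large-width tree

Fix $\alpha\in(0,2)$. Let $\mathrm{St}(\alpha,\sigma)$ be the law with characteristic function $\exp(-\sigma^\alpha|s|^\alpha)$, and let $C_\alpha=\lim_{t\to\infty}t^\alpha\mathbb P(|S|>t)$ for $S\sim\mathrm{St}(\alpha,1)$. All initial parameters in (1) are i.i.d. $\mathrm{St}(\alpha,1)$. For $l\ge2$, $A^{(l)}$ denotes the *initial* value of $m^{-1/\alpha}W^{(l)}$.

Fix distinct inputs $x_1,\dots,x_n$, indexed by $a$. We identify a pre-activation with the vector of its $n$ values, and apply functions to vectors coordinatewise. The first of the following assumptions is always in force.

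**Assumption A.** The activation $\phi$ is $C^2$ and non-constant, $|\phi|\le1$, and $\phi'$ is bounded.

**Assumption B$(\gamma)$**, for $\gamma>0$. In addition $\phi'>0$ and, for some $\mu>0$ and $C<\infty$,

$$
\phi'(z)+|\phi''(z)|\le Ce^{-\mu|z|},\qquad \sup_y\int_y^{y+1}\Big(\frac{e^{-\mu|z|}}{|\phi(z)|}\Big)^{\gamma}dz<\infty .
$$

The logistic function $1/(1+e^{-z})$ satisfies B$(\gamma)$ for all $\gamma$, and $\tanh$ satisfies it for $\gamma<1$.

Training will act on (1) by shifting the pre-activations. Given $u=(u^{(l)}_i)$ with $u_i^{(l)}\in\mathbb R^n$, define $h^{(l)}_i[u]$ by running the recursion (1) with the initial parameters and with $u^{(l)}_i$ added to each right-hand side. We write $\|u\|$ for the Euclidean norm of the whole array.

Let $\mathbb T$ be the tree of words of length at most $L$ over $\{1,2,\dots\}$. Its root $o$ has level $L+1$, and the children $v1,v2,\dots$ of a vertex $v$ of level $l$ have level $l-1$. The subtree rooted at $v$ is $\mathbb T_v$. The tree carries the following independent marks, collectively denoted by $\Xi$:

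- a bias $b_v\sim\mathrm{St}(\alpha,1)$ at every vertex;
- a vector $W_v\in\mathbb R^d$ with i.i.d. $\mathrm{St}(\alpha,1)$ entries at every vertex of level 1;
- at every other vertex, the points $\xi_{v1},\xi_{v2},\dots$ of a Poisson process with intensity $\frac12\alpha C_\alpha|x|^{-1-\alpha}dx$, listed by decreasing modulus.

For $u\in\ell^2=\ell^2(\mathbb T;\mathbb R^n)$, the *tree network* is given by $h_{v,a}[u]=\langle W_v,x_a\rangle+b_v+u_{v,a}$ at level 1, and above level 1 by

$$
h_v[u]=\sum_{j\ge1}\xi_{vj}\,\phi(h_{vj}[u])+b_v\mathbf 1+u_v. \tag{2}
$$

Define deterministic $n\times n$ matrices by

$$
K^{(1)}_{aa'}=1+\langle x_a,x_{a'}\rangle,\qquad
K^{(l+1)}_{aa'}=1+\mathbb E\big[\phi(h_{v,a}[0])\,\phi(h_{v,a'}[0])\big]\quad(v\text{ of level }l).
$$

We write $K_v=K^{(l)}$ when $v$ has level $l$, and $K=K_o$.

The tree is mapped into the finite NN as follows. Let $\iota(o)$ be the output neuron. Let $\iota(vj)$ be the neuron that feeds $\iota(v)$ through the initial weight of $j$-th largest modulus, and let $\xi^m_{vj}$ be the corresponding entry of $A^{(l)}$. Together with the initial biases and first-layer weights of these neurons, this gives marks $\Xi_m$ on $\mathbb T$. Quantities attached to words with a letter larger than $m$ are set to zero. Countable products carry the product topology.

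**Theorem 1.** *Under Assumption A the following hold.*

*(i) $\Xi_m$ converges in distribution to $\Xi$. On any finite subset of $\mathbb T$, the map $\iota$ is injective with probability tending to one.*

*(ii) Almost surely, every series (2) converges uniformly on bounded subsets of $\ell^2$. There are $\rho<1$ and an almost surely finite $Z$ such that $|h_o[u]-h_o[0]-u_o|\le Z\|u\|^\rho$ for all $u$.*

*(iii) For $v$ of level $l\ge2$ and all $R,\epsilon>0$,*

$$
\lim_{J\to\infty}\limsup_{m\to\infty}\ \mathbb P\Big(\sup_{\|u\|\le R}\Big|\sum_{J<j\le m}\xi^m_{vj}\,\phi\big(h^{(l-1)}_{\iota(vj)}[u]\big)\Big|>\epsilon\Big)=0 .
$$

*(iv) For $l\ge2$ the matrix $K^{(l)}$ is positive definite. For every $R$, in probability,*

$$
\sup_{\|u\|,\|u'\|\le R}\Big\|\mathbf 1\mathbf 1^T+\frac1m\sum_{j=1}^m\phi\big(h^{(l-1)}_j[u]\big)\phi\big(h^{(l-1)}_j[u']\big)^T-K^{(l)}\Big\|\longrightarrow0 .
$$

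The proof is in Appendix A.1. At $u=0$ the theorem recovers the Stable limit of Favaro et al. (2023). The uniformity in $u$ is what allows it to be applied to the shifts produced by training, which depend on all the weights. By (ii) and induction on the level, $h_v[\cdot]$ is continuous for coordinatewise convergence on bounded subsets of $\ell^2$.

## 3 Large-width training dynamics of deep α-Stable NNs

Let $X=(x_1,\dots,x_k)$ be the training inputs and $Y\in\mathbb R^k$ their labels. The other $n-k$ inputs are test points. The residual $r\in\mathbb R^n$ has entries $r_a=f_m(x_a)-y_a$ for $a\le k$, and $r_a=0$ otherwise.

All parameters follow the gradient flow of $\frac12|r|^2$. The learning rate is 1 for $W^{(1)}$ and the biases, and

$$\eta_m=m^{2/\alpha-1}$$

for $W^{(2)},\dots,W^{(L+1)}$. The effective weights $m^{-1/\alpha}W^{(l)}$ therefore have learning rate $1/m$ for every $\alpha$. This is exactly the algorithm of the Gaussian NTK theory, with a different initialization.

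Let $\theta$ be the change in the parameters since time 0, with the blocks $W^{(l)}$, $l\ge2$, divided by $\sqrt{\eta_m}$. Then $\dot\theta=-\nabla_\theta\frac12|r|^2$, and the vector of outputs satisfies

$$
\frac{d f_m(t)}{dt}=-H_m(t)\,r(t),\qquad H_m(t)_{aa'}=\langle\nabla_\theta f_m(t,x_a),\nabla_\theta f_m(t,x_{a'})\rangle .
$$

For an $n\times n$ matrix, the subscript $X$ selects the training indices.

### 3.1 Infinitely wide limit of $H_m(0)$

Put $D_v=\operatorname{diag}\phi'(h_v[0])$. Let $H_v=K^{(1)}$ at level 1, and above level 1 let

$$
H_v=K_v+\sum_{j\ge1}\xi_{vj}^2\,D_{vj}H_{vj}D_{vj}. \tag{3}
$$

We call $H^*=H_o$ the *deep α-Stable NTK*.

**Theorem 2.** *Assume B$(\gamma)$ for some $\gamma>0$. The series (3) converge almost surely, and $H^*-K$ is a positive semi-definite $(\alpha/2)$-Stable matrix. Moreover, $(\Xi_m,H_m(0))$ converges in distribution to $(\Xi,H^*)$.*

The proof is in Appendix A.2. In Gaussian NNs the NTK can be computed as if the forward and backward passes used independent weights (Yang, 2020). That rule fails here. Above level 1, $H_{vj}$ has an infinite moment of order $\alpha/2$, so (3) would diverge if $D_{vj}$ were independent of $H_{vj}$. It converges because a weight that makes $H_{vj}$ large usually also saturates the neuron $vj$.

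### 3.2 Infinitely wide limit of the training

Let $\lambda=\lambda_{\min}(K_{XX})$, which is positive by Theorem 1(iv).

**Theorem 3.** *Under Assumption A, fix $0<\lambda'<\lambda$. With probability tending to one as $m\to\infty$, the parameters converge as $t\to\infty$, and*

$$|Y-f_m(t,X)|\le e^{-\lambda't}\,|Y-f_m(0,X)|\qquad\text{for all }t\ge0 .$$

The proof is in Appendix A.3. The rate does not depend on a confidence level, and the inputs need only be distinct.

We now define the limiting dynamics. A *tree flow* is a map $u:[0,\infty)\to\ell^2$, bounded on bounded intervals and with continuous coordinates, such that

$$
u_v(t)=-\int_0^tK_v\,g_v(s)\,ds\qquad(v\in\mathbb T). \tag{4}
$$

The error signals $g_v$ are obtained by backpropagation on the tree. Writing $h_v(t)=h_v[u(t)]$, and $\odot$ for the coordinatewise product, they are

$$
g_{o,a}=(h_{o,a}-y_a)\,I(a\le k),\qquad g_{vj}=\xi_{vj}\,\phi'(h_{vj})\odot g_v . \tag{5}
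$$

Thus each vertex learns a function in the reproducing kernel space of its layer, and these functions are composed nonlinearly through (2).

Let $h^m_v(t)$ be the pre-activation of the neuron $\iota(v)$ at time $t$, so that $h^m_o=f_m$. We regard it as an element of $C([0,\infty];\mathbb R^n)$ with the supremum norm. On the event that the parameters do not converge, whose probability vanishes, it is set to zero.

**Theorem 4.** *Let $\alpha\in(0,2)$ and $L\ge1$.*

*(i) Under Assumption A, the sequence $(\Xi_m,(h^m_v)_{v\in\mathbb T})$ is tight. Every limit point is the law of $(\Xi,(h_v[u(\cdot)])_{v\in\mathbb T})$ for a tree flow $u$ such that*

$$
u_v(\infty)\text{ exists for all }v,\qquad \sup_t\|u(t)\|\le C|g_o(0)|,\qquad |g_o(t)|\le e^{-\lambda t}|g_o(0)| . \tag{6}
$$

*The constant $C$ is deterministic and does not depend on $Y$.*

*(ii) Under B$(\gamma)$ with $\gamma>\alpha$, the tree flow is almost surely unique, and the whole sequence converges in distribution. This applies to the logistic activation for every $\alpha\in(0,2)$, and to $\tanh$ for $\alpha<1$.*

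The proof is in Appendix A.4.

### 3.3 Feature learning and kernel regression

The last theorem does not need uniqueness. It covers both the logistic function and $\tanh$, for every $\alpha\in(0,2)$.

**Theorem 5.** *Assume B$(\gamma)$ for some $\gamma>0$, and in (ii) and (iii) let $k<n$.*

*(i) For every $Y$ and every $v\in\mathbb T$,*

$$
\lim_{\epsilon\downarrow0}\ \liminf_{m\to\infty}\ \mathbb P\Big(\sup_t\big|\phi(h^m_v(t))-\phi(h^m_v(0))\big|>\epsilon\Big)=1 .
$$

*(ii) Let $z=(y_a-h_{o,a}[0])_{a\le k}$. Almost surely, uniformly over the tree flows that satisfy (6),*

$$
h_{o,n}(\infty)-h_{o,n}(0)=
\begin{cases}
H^*_{nX}(H^*_{XX})^{-1}z+o(|z|),& z\to0,\\[2pt]
K_{nX}K_{XX}^{-1}z+o(|z|),& |z|\to\infty .
\end{cases}
$$

*Moreover, $H^*_{nX}(H^*_{XX})^{-1}\ne K_{nX}K_{XX}^{-1}$ almost surely.*

*(iii) There is no sequence of random vectors $c_m\in\mathbb R^k$, not depending on $Y$, such that for every $Y$*

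$$
f_m(\infty,x_n)-f_m(0,x_n)-\langle c_m,\,Y-f_m(0,X)\rangle\longrightarrow0\quad\text{in probability.}
$$

The proof is in Appendix A.5. Part (iii) excludes regression with any kernel chosen without the labels, including $H_m(0)$. Part (ii) shows what the α-Stable NTK does describe: the response to an infinitesimal initial error. For large errors the predictor crosses over to regression with a different, deterministic kernel.

## 4 Discussion

The hidden features that Neal (1996) found in the α-Stable prior are learned during training, in every layer. They are carried by a sparse set of neurons, selected by the initial weights. By Theorem 1(iv), averages over a whole layer do not change. This differs from the limit of Yang and Hu (2021), where typical neurons move, and it explains why feature learning here coexists with a linear convergence rate.

Three questions are not settled by our proofs.

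- For $\tanh$ with $\alpha\ge1$, and under Assumption A alone, we do not prove that the tree flow is unique. Convergence is then established only along subsequences.
- Boundedness of $\phi$ is used throughout. The ReLU needs the logarithmic scaling of Favaro et al. (2022), and their questions about that activation are not answered here.
- We use the energy identity of the gradient flow, so a fixed positive step size would need a further argument.

## Appendix A

The letter $C$ denotes constants that do not depend on $m$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. An entry $A$ of $A^{(l)}$ satisfies, for $t>0$ and $p>\alpha$,

$$
m\,\mathbb P(|A|>t)\le Ct^{-\alpha},\qquad m\,\mathbb E\big[|A|^p;\,|A|\le t\big]\le C_p\,t^{p-\alpha}. \tag{7}
$$

Let $A_{[1]},A_{[2]},\dots$ be the entries of a row, by decreasing modulus. More than $J$ of them exceed $t$ in modulus with probability at most $Ct^{-\alpha}/J$. Taking $t$ small in (7) therefore gives, for $p>\alpha$,

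$$
\sum_{j>J}|A_{[j]}|^p\to0\quad\text{in probability as }J\to\infty,\text{ uniformly in }m. \tag{8}
$$

For fixed Euclidean vectors $V_j$ and $0<p\le2$, Jensen's inequality gives

$$
\mathbb E\Big\|\sum_j\varepsilon_jV_j\Big\|^p\le\Big(\sum_j\|V_j\|^2\Big)^{p/2}\le\sum_j\|V_j\|^p. \tag{9}
$$

If $v$ has level $l\ge2$, then $\iota(v)$ is determined by the matrices above $A^{(l)}$. Hence row $\iota(v)$ of $A^{(l)}$ has i.i.d. entries and is independent of the lower layers. A *function of the subtree* $\mathbb T_v$ means a function of its marks other than $\xi_v$.

### A.1 Proof of Theorem 1

**Proof of (i).** Fix $J$ and reveal the matrices from the top. Suppose that $\iota$ is injective on the words of level $l$ with letters at most $J$. The corresponding rows of $A^{(l)}$ are then independent. In each row, the ranking permutation is uniform and independent of the ranked entries. Two rows thus share one of their top $J$ positions with probability at most $J^2/m$. The ranked entries converge by (B1). The biases and $W^{(1)}$ are independent of $\iota$. ∎

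**Proof of (ii).** At $u=0$ the series converge by (B1). Let $\|u\|_v$ be the norm of the restriction of $u$ to $\mathbb T_v$. We show by induction on the level that, for every $\rho\in(0,1)$, there is a function $Z_v(\rho)$ of the subtree such that

$$
|\phi(h_v[u])-\phi(h_v[0])|\le Z_v(\rho)\|u\|_v^\rho,\qquad \mathbb E Z_v(\rho)^\alpha<\infty .
$$

At level 1 a constant will do. Above level 1, choose $\rho'\in(\rho,1)$ with $p=2/(2-\rho')>\alpha$. The subtrees of the children are disjoint, so Hölder's inequality gives

$$
\sum_{j>J}|\xi_{vj}|\,\big|\phi(h_{vj}[u])-\phi(h_{vj}[0])\big|\le\Big(\sum_{j>J}|\xi_{vj}Z_{vj}(\rho')|^p\Big)^{1/p}\|u\|_v^{\rho'} .
$$

By (B1) the series on the right converges. This proves uniform convergence, and with $J=0$ and $v=o$ it gives the stated bound.

For $J=0$, the first factor on the right, say $Z'$, has all moments of order less than $\alpha$. Since $\phi$ is bounded and Lipschitz,

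$$
|\phi(h_v[u])-\phi(h_v[0])|\le C\min\big\{1,\ \|u\|_v+Z'\|u\|_v^{\rho'}\big\}\le C\big(1+Z'^{\,\rho/\rho'}\big)\|u\|_v^\rho .
$$

This closes the induction. ∎

At finite width the subtrees overlap, and for $\alpha\ge1$ the sum of the moduli in a row diverges. The next lemma uses the random signs instead. Fix one input, drop its index, and fix $R$. For $l\le L$ and $c\in\mathbb R^m$, set

$$
\Delta^{(l)}_i(u)=\phi(h^{(l)}_i[u])-\phi(h^{(l)}_i[0]),\qquad
\Phi_l(c)=\mathbb E\sup_{\|u\|\le R}\Big|\sum_i\varepsilon_ic_i\Delta_i^{(l)}(u)\Big| ,
$$

where the signs are independent of the NN.

**Lemma 6.** *Let $\vartheta(s)=s+\sqrt s$. There is $q_l\in(\alpha,2]$ such that $\Phi_l(c)\le C\vartheta\big(\sum_i|c_i|^{q_l}\big)$ for all $m$ and $c$.*

*Proof.* If $\alpha<1$, take $q_l=1$ and use $|\Delta_i^{(l)}|\le2$. If $\alpha\ge1$, take $q_1=2$ and $q_l=(q_{l-1}+\alpha)/2$. The contraction principle (B2) gives $\Phi_1(c)\le CR\|c\|_2$.

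Let $l\ge2$, and write $p=q_{l-1}$, $q=q_l$, $A=A^{(l)}$ and $s=\sum_i|c_i|^q$. Discard the indices with $c_i=0$, and put

$$
\mathcal I=\big\{i:\ |c_i|\le1,\ \max_j|A_{ij}|\le|c_i|^{-1/2}\big\}.
$$

By (7), and since $1\le q\le1+\alpha/2$, the indices outside $\mathcal I$ contribute at most

$$
2\,\mathbb E\sum_{i\notin\mathcal I}|c_i|\le2\sum_{|c_i|>1}|c_i|+C\sum_{|c_i|\le1}|c_i|^{1+\alpha/2}\le Cs .
$$

For the indices in $\mathcal I$, condition on the NN and apply (B2) to the maps $t\mapsto c_i\{\phi(h^{(l)}_i[0]+t/c_i)-\phi(h^{(l)}_i[0])\}$. Their contribution is at most

$$
C\,\mathbb E\sup_u\Big|\sum_{i\in\mathcal I}\varepsilon_ic_iu^{(l)}_i\Big|+C\,\mathbb E\sup_u\Big|\sum_jc'_j\Delta^{(l-1)}_j(u)\Big|,
\qquad c'_j=\sum_{i\in\mathcal I}\varepsilon_ic_iA_{ij}.
$$

The first term is at most $CR\sqrt s$.

The vector $c'$ is independent of the layers up to $l-1$. Its law is invariant under sign changes of its coordinates, because changing the sign of a column of $A$ does not change $\mathcal I$. So the second term equals $C\,\mathbb E\,\Phi_{l-1}(c')$. By induction and the concavity of $\vartheta$, it is at most $C\vartheta(\mathbb E\sum_j|c_j'|^p)$. Finally, (9) and (7) give

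$$
\mathbb E\sum_j|c'_j|^p\le\sum_i|c_i|^p\,m\,\mathbb E\big[|A_{11}|^p;\,|A_{11}|\le|c_i|^{-1/2}\big]\le C\sum_i|c_i|^{(p+\alpha)/2}=Cs .\qquad∎
$$

**Proof of (iii).** Condition on the moduli in row $\iota(v)$ of $A^{(l)}$. Let $c$ be the vector of these moduli, with the $J$ largest replaced by zero. For each input, the conditional expectation of the supremum is at most $\|c\|_2+\Phi_{l-1}(c)$. Lemma 6, (8) and Markov's inequality finish the proof. ∎

**Proof of (iv).** *Positive definiteness.* We also prove that the coordinates of $h_v[0]$ are almost surely distinct. This is clear at level 1. Assume it at level $l$, and suppose that $\sum_ac_a\phi(h_{v,a}[0])=0$ almost surely.

The vector $\tilde h=h_v[0]-b_v\mathbf 1$ is symmetric Stable and independent of $b_v$. Pick $y$ in its support with distinct coordinates. By stability, the support contains $(s_1+s_2)y$ whenever $|s_1|^\alpha+|s_2|^\alpha=1$, and hence contains $sy$ for $|s|\le1$. By continuity,

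$$\sum_ac_a\phi(sy_a+b)=0\qquad\text{for all }b\in\mathbb R\text{ and }|s|\le1 .$$

Since $\phi$ is not a polynomial, the support of its distributional Fourier transform contains some $\tau\ne0$. Transforming in $b$ gives $\sum_ac_ae^{\mathrm i\tau sy_a}=0$ for $|s|\le1$, so $c=0$.

Thus $K^{(l+1)}$ is positive definite. By (B1), the difference of two coordinates at level $l+1$ is a non-degenerate Stable variable, which continues the induction.

*Convergence at $u=0$.* Given the lower layers, the vectors $h_i^{(l)}[0]$ are i.i.d. with characteristic function

$$
s\mapsto\exp\Big(-|\langle s,\mathbf 1\rangle|^\alpha-\frac1m\sum_j\big|\langle s,\phi(h_j^{(l-1)}[0])\rangle\big|^\alpha\Big).
$$

Suppose that the empirical law of layer $l-1$ converges in probability to the law of $h_v[0]$ at that level. By (B1), the conditional law above then converges to the law at level $l$. By the conditional Chebyshev inequality, so does the empirical law of layer $l$. The law of large numbers starts this induction at $l=1$.

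*Uniformity.* It suffices to find $\kappa_l\in(0,1)$ such that, for each input, $d_l=\sup_{\|u\|\le R}\|\Delta^{(l)}(u)\|_2^2$ is at most $m^{1-\kappa_l}$ with probability tending to one. We have $d_1\le CR^2$.

For $l\ge2$, let $M=m^{\kappa_{l-1}/4}$, and obtain $\tilde A$ from $A^{(l)}$ by deleting the entries of modulus above $M$. By (7) and (B3), $\|\tilde A\|_{\rm op}\le M\log^2m$ with probability tending to one. The number $N$ of altered rows has mean at most $CmM^{-\alpha}$, and

$$
d_l\le4N+C\big(R^2+\|\tilde A\|_{\rm op}^2\,d_{l-1}\big).
$$

So $\kappa_l=\alpha\kappa_{l-1}/8$ works. ∎

### A.2 Proof of Theorem 2

Assume B$(\gamma)$. In this subsection all pre-activations are evaluated at $u=0$. Define

$$
\omega(z)=C_0e^{-3\mu|z|/4},\qquad \psi(z)=1+\frac{e^{-\mu|z|}}{|\phi(z)|},\qquad \varpi_\beta(z)=\frac{\psi(z)^{\beta-\alpha}}{(1+|z|)^{\beta}},
$$

with $C_0$ so large that

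$$
\phi'(y),\ |\phi''(y)|\le\omega(z)\qquad\text{whenever }|y-z|\le(1+|z|)/4. \tag{10}
$$

Every pre-activation $h$, in the tree or in the finite NN, contains an independent $\mathrm{St}(\alpha,1)$ bias. Hence $\phi(h)\ne0$ almost surely, and $\mathbb E\,\psi(h)^\gamma\le C$.

The first lemma quantifies the fact that a large weight saturates a neuron.

**Lemma 7.** *Let $\alpha<\beta<\min(\alpha+\gamma,2\alpha+1)$. Fix $v$ of level at least 2 and an input $a$. Write $h=h_{v,a}$ and $F_j=\phi(h_{vj,a})$. Let $Z_j\ge0$ be a fixed function of the subtree $\mathbb T_{vj}$. Then*

$$
\mathbb E\Big[\varpi_\beta(h)\sum_j|\xi_{vj}Z_j|^\beta\Big]\le C\,\mathbb E\big[Z_1^\beta|F_1|^{\alpha-\beta}\big].
$$

*Proof.* Adding to the marked Poisson process a point $x$ with marks $(Z,F)$ changes $h$ to $h+xF$. By (B4) and the substitution $y=xF$, the left-hand side equals

$$
\frac{\alpha C_\alpha}{2}\,\mathbb E\big[Z_1^\beta|F_1|^{\alpha-\beta}\big]\int|y|^{\beta-\alpha-1}\,\mathbb E\,\varpi_\beta(h+y)\,dy .
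$$

The density of $h$ is at most $C(1+|z|)^{-1-\alpha}$, and the integrals of $\psi^{\beta-\alpha}$ over unit intervals are bounded. Splitting according to whether $|h+y|\ge|y|/2$ gives

$$\mathbb E\,\varpi_\beta(h+y)\le C(1+|y|)^{-\min(\beta,1+\alpha)} .$$

The integral is finite because $0<\beta-\alpha<\min(\beta,1+\alpha)$. ∎

Let $\kappa$ bound the moduli of the entries of all the $K^{(l)}$, and let $C_*^2=8+\sup\phi'$. For $\sigma\in\{1/2,1\}$ define recursively, with an empty sum at level 1,

$$
S_{v,a}^2=\kappa+\sum_j\xi_{vj}^2G_{vj,a}^2,\qquad G_{v,a}=C_*\,\omega(h_{v,a})^\sigma S_{v,a}. \tag{11}
$$

**Lemma 8.** *Let $\beta_\sigma=\min\{\alpha+\gamma,\ 2\alpha+1,\ 4\alpha/(4-3\sigma)\}$. For $\alpha<\beta<\beta_\sigma$, both $\mathbb E[S_{v,a}^\beta\varpi_\beta(h_{v,a})]$ and $\mathbb E\,G_{v,a}^\beta$ are finite.*

*Proof.* Drop the index $a$. Since $1/|\phi(z)|\le e^{\mu|z|}\psi(z)$ and $3\sigma\beta/4>\beta-\alpha$,

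$$
G_v^\beta\le G_v^\beta\,|\phi(h_v)|^{\alpha-\beta}\le CS_v^\beta\,\varpi_\beta(h_v). \tag{12}
$$

So only the first claim needs proof. It is clear at level 1.

Suppose it holds for the children of $v$, and let $Z^*=\sup_j|\xi_{vj}|G_{vj}$. By (12) and Lemma 7, $\mathbb E[(1+Z^*)^{\beta'}\varpi_{\beta'}(h_v)]<\infty$ for $\beta<\beta'<\beta_\sigma$. Also

$$S_v^2\le\kappa+(1+Z^*)^2U,\qquad U=\sum_j\min(1,\xi_{vj}^2G_{vj}^2).$$

The variable $U$ is a Poisson sum with bounded terms and finite mean, so all its moments are finite. As $\varpi_\beta\le\varpi_{\beta'}^{\beta/\beta'}$, Hölder's inequality completes the step. ∎

From now on $S,G$ refer to $\sigma=1$, and $\tilde S,\tilde G$ refer to $\sigma=1/2$.

We also need a bound at finite width. Let $\theta^{(l)}_i$ be the block of $\theta$ formed by the incoming weights and the bias of a neuron. Define

$$\zeta^{(1)}_a=(x_a,1),\qquad \zeta^{(l)}_a=\big(m^{-1/2}\phi(h^{(l-1)}(x_a)),\,1\big).$$

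These vectors have norm at most $C$. Fix an input, and let $J^{(l)}_i$ be the gradient of $h^{(l)}_i$ at $\theta=0$. Then

$$
J_i^{(l)}=E_i^{(l)}+\sum_jA^{(l)}_{ij}\,\phi'(h_j^{(l-1)})\,J_j^{(l-1)}, \tag{13}
$$

where $E^{(l)}_i$ equals $\zeta^{(l)}$ in the block $\theta_i^{(l)}$ and vanishes elsewhere.

**Lemma 9.** *For each $l$ there is $\beta\in(\alpha,2]$ such that $\|J^{(l)}_1\|/(1+|h^{(l)}_1|)$ is bounded in $L^\beta$, uniformly in $m$. The same then holds for $\phi'(h_1^{(l)})\|J_1^{(l)}\|$.*

*Proof.* This is clear for $l=1$. Assume it for $l-1$, with exponent $\beta'$. Choose $\delta\in(0,1/2)$ small, and then $\beta>\alpha$ close to $\alpha$, so that

$$\beta/\beta'+\delta\beta/\gamma\le1,\qquad(1-\delta)\beta<\alpha,\qquad\delta\beta<\alpha .$$

Write $A_j=A^{(l)}_{1j}$, $h=h_1^{(l)}$, $F_j=\phi(h_j^{(l-1)})$ and $Z_j=\phi'(h_j^{(l-1)})\|J_j^{(l-1)}\|$. We have $\phi'(z)|\phi(z)|^{-\delta}\le C\psi(z)^\delta/(1+|z|)$. By Hölder's inequality, $Z_j|F_j|^{-\delta}$ is therefore bounded in $L^\beta$.

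By (9) and (7), the part of the sum in (13) with $|A_j|\le1$ is bounded in $L^\beta$.

For the other part, let $\chi_j=h-A_jF_j$, and let $N_j$ count the indices $j'\ne j$ with $|A_{j'}|>1$. From $|A_jF_j|\le(1+|h|)(1+|\chi_j|)$ we get $(1+|h|)^{-1}\le(1+|\chi_j|)^\delta|A_jF_j|^{-\delta}$. Hence

$$
\Big(\sum_{|A_j|>1}\frac{|A_j|Z_j}{1+|h|}\Big)^\beta\le\sum_{|A_j|>1}|A_j|^{(1-\delta)\beta}\,\big(Z_j|F_j|^{-\delta}\big)^\beta\,(1+N_j)(1+|\chi_j|)^{\delta\beta}.
$$

Given the lower layers, $(N_j,\chi_j)$ is independent of $A_j$. Moreover $N_j$ is binomial with bounded mean, and $\chi_j$ is Stable with scale at most $2^{1/\alpha}$. So $(1+N_j)(1+|\chi_j|)^{\delta\beta}$ has bounded conditional mean. By (7), $m\,\mathbb E[|A_1|^{(1-\delta)\beta};|A_1|>1]\le C$. The right-hand side thus has bounded mean. ∎

**Proof of Theorem 2.** By induction, $(H_v)_{aa}\le\tilde S_{v,a}^2$ and $(D_vH_vD_v)_{aa}\le\tilde G_{v,a}^2$. Lemma 8 and (B1) show that (3) converges and that $H^*-K$ is $(\alpha/2)$-Stable.

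Let $\Pi_v$ be the product of the diagonal matrices $\xi_wD_w$ over the vertices $w\ne o$ on the path from $o$ to $v$. Unrolling (3) gives $H^*=\sum_v\Pi_vK_v\Pi_v$. Let $\Pi_v^m$ be the same product in the finite NN.

Consider (13) at the neuron $\iota(v)$, and condition on the moduli in its row. By (9), Lemma 9 and (8), the sum of the terms of rank above $J$ tends to zero in probability as $J\to\infty$, uniformly in $m$. Apply this from the root downwards, taking $J$ large at each successive level. We obtain arbitrarily large finite subtrees $\mathbb T'$ for which

$$\nabla_\theta f_m(0,x_a)-\sum_{v\in\mathbb T'}(\Pi^m_v)_{aa}\,E_{\iota(v)}(x_a)$$

is as small as desired in probability, for all large $m$.

When $\iota$ is injective on $\mathbb T'$, the summands lie in orthogonal blocks. By Theorem 1, the Gram matrix of these finite sums converges, jointly with $\Xi_m$, to $\sum_{v\in\mathbb T'}\Pi_vK_v\Pi_v$. Now apply (B5). ∎

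### A.3 Proof of Theorem 3

The vector field is locally Lipschitz, and the energy identity $\frac d{dt}|r|^2=-2\|\dot\theta\|^2$ excludes blow-up. Let $g^{(l)}_{i,a}$ be the derivative of the loss with respect to $h^{(l)}_i(x_a)$. Then $g_1^{(L+1)}=r$, and

$$
\dot\theta^{(l)}_i=-\sum_ag^{(l)}_{i,a}\,\zeta^{(l)}_a(\theta). \tag{14}
$$

The pre-activations at $\theta$ are $h[u]$, where $u^{(l)}_{i,a}=\langle\theta_i^{(l)},\zeta_a^{(l)}(\theta)\rangle$. In particular $\|u\|\le C\|\theta\|$. By Theorem 1(iv), for every $R$,

$$
\delta_m=\max_{l,a,a'}\ \sup_{\|\theta\|,\|\theta'\|\le R}\big|\langle\zeta_a^{(l)}(\theta),\zeta_{a'}^{(l)}(\theta')\rangle-K^{(l)}_{aa'}\big|\longrightarrow0
$$

in probability.

Fix $B$ and take $R=B/\sqrt{\lambda'}+1$. Let $\mathcal E_m$ be the event that $|r(0)|\le B$, and that $n\delta_m$ is smaller than $\lambda-\lambda'$ and than $\frac12\lambda_{\min}(K^{(l)})$ for all $l\ge2$.

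On $\mathcal E_m$, as long as $\|\theta\|\le R$, the output block of (14) gives $\|\dot\theta\|^2\ge\lambda'|r|^2$. While $r\ne0$, the energy identity then yields

$$\frac d{dt}|r|\le-\sqrt{\lambda'}\,\|\dot\theta\|\le-\lambda'|r| .$$

The path has length at most $B/\sqrt{\lambda'}<R$, so it never leaves the ball. Consequently, on $\mathcal E_m$,

$$
|r(t)|\le e^{-\lambda't}|r(0)|,\qquad\int_t^\infty\|\dot\theta\|\le\frac{|r(t)|}{\sqrt{\lambda'}},\qquad\int_0^\infty\|\dot\theta\|^2\le\frac{|r(0)|^2}2. \tag{15}
$$

Each $f_m(0,x_a)$ is conditionally Stable with scale at most $2^{1/\alpha}$, so $r(0)$ is tight. Hence $\liminf_m\mathbb P(\mathcal E_m)\to1$ as $B\to\infty$. ∎

We note for later use that, on $\mathcal E_m$, (14) also gives

$$
\|g^{(l)}\|\le C\|\dot\theta\|\quad(l\ge2),\qquad\sum_{l,i}\big|K^{(l)}g_i^{(l)}\big|^2\le C\|\dot\theta\|^2, \tag{16}
$$

with $C$ independent of $B$ and $Y$. For $l=1$, the second bound uses the identity $(K^{(1)}g^{(1)}_i)_a=-\langle\zeta_a^{(1)},\dot\theta_i^{(1)}\rangle$.

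### A.4 Proof of Theorem 4

We first show that a neuron of the tree receives its error signal only from its parent. Write $g^m_v$ for the signal at $\iota(v)$.

**Lemma 10.** *If $v$ has parent $w$, then in probability*

$$\int_0^\infty\big|g^m_v-\xi^m_v\,\phi'(h^m_v)\odot g^m_w\big|\,dt\longrightarrow0 .$$

*Proof.* It suffices to work on $\mathcal E_m$. Backpropagation uses the current weights:

$$
g_j^{(l)}=\phi'(h_j^{(l)})\odot\sum_i\big(A_{ij}^{(l+1)}+m^{-1/2}\theta^{(l+1)}_{ij}\big)\,g_i^{(l+1)}. \tag{17}
$$

By the Cauchy–Schwarz inequality, (15) and (16), the norm of the part involving $\theta$ has time integral $O(m^{-1/2})$.

For a constant $B_1$, let $\mathcal Y_{L+1}=[0,B_1]$. For $l=L,\dots,1$ define

$$
Z^{(l)}_j=\sup_{y\in\mathcal Y_{l+1}}\sum_i|A^{(l+1)}_{ij}|\,y_i,\qquad
\mathcal Y_l=\big\{y\in\mathbb R^m:\ \|y\|_2\le B_1,\ \ 0\le y_j\le B_1(m^{-1/2}+Z_j^{(l)})\ \ \forall j\big\}.
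$$

The set $\mathcal Y_l$ depends only on $A^{(l+1)},\dots,A^{(L+1)}$. If $B_1$ is large enough, (15)–(17) and Minkowski's inequality show, by downward induction, that $\big(\int_0^\infty|g_i^{(l)}|\,dt\big)_i\in\mathcal Y_l$ for $l\ge2$.

The $Z^{(l)}_j$ are identically distributed in $j$. We claim that $Z_1^{(l)}\to0$ in probability. This is clear for $l=L$. For $l<L$ and $\tau>0$, writing $A=A^{(l+1)}$,

$$
Z_1^{(l)}\le B_1\Big(\sum_{|A_{i1}|\le\tau}A_{i1}^2\Big)^{1/2}+B_1\sum_{|A_{i1}|>\tau}|A_{i1}|\,\big(m^{-1/2}+Z_i^{(l+1)}\big).
$$

The first term has second moment $O(\tau^{2-\alpha})$. For the second, $\sum_{|A_{i1}|>\tau}|A_{i1}|$ is tight, and $A$ is independent of $Z^{(l+1)}$. The expected number of indices with $|A_{i1}|>\tau$ and $Z_i^{(l+1)}>\epsilon$ is thus at most $C\tau^{-\alpha}\mathbb P(Z_1^{(l+1)}>\epsilon)$, which tends to zero. So the second term vanishes in probability. Letting $\tau\to0$ proves the claim.

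Let $v$ have level $l$. By (17), the integral in the lemma is at most

$$
Cm^{-1/2}+C\sup_{y\in\mathcal Y_{l+1}}\sum_{i\ne\iota(w)}\big|A^{(l+1)}_{i,\iota(v)}\big|\,y_i .
$$

Condition on the matrices above $A^{(l+1)}$ and on row $\iota(w)$ of $A^{(l+1)}$. This determines $\iota(v)$ and $\mathcal Y_{l+1}$, and leaves the other rows i.i.d. The supremum is therefore stochastically dominated by $Z_1^{(l)}$. ∎

**Proof of Theorem 4(i).** Put $U^m_v(t)=-\int_0^tK_vg^m_v$. On $\mathcal E_m$, (15) and (16) give

$$|U^m_v(t)-U_v^m(s)|\le CB\min\big\{\sqrt{t-s},\ e^{-\lambda's}\big\}\qquad(s<t).$$

So each $U_v^m$ is tight in $C([0,\infty];\mathbb R^n)$. The same bounds give $\sum_{v\in\mathbb T'}|U^m_v(t)|^2\le C|r(0)|^2$ whenever $\iota$ is injective on $\mathbb T'$.

Any subsequence therefore has a further subsequence along which $(\Xi_m,r(0),U^m)$ converges in distribution to some $(\Xi,r_0,u)$, with $\sup_t\|u(t)\|\le C|r_0|$. We work along this subsequence.

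By (14), the actual shift of the neuron $\iota(v)$ at input $a$ and time $t$ is

$$
-\int_0^t\sum_{a'}\big\langle\zeta_a(\theta(t)),\zeta_{a'}(\theta(s))\big\rangle\,g^m_{v,a'}(s)\,ds .
$$

At level 1 this equals $U^m_{v,a}(t)$. At higher levels it differs from $U^m_{v,a}(t)$ by at most $CB\delta_m$ on $\mathcal E_m$. Writing $b^m_v$ for the initial bias of $\iota(v)$, Theorem 1(iii) now gives

$$
h^m_v(t)=\sum_{j\le J}\xi^m_{vj}\,\phi(h^m_{vj}(t))+b^m_v\mathbf 1+U^m_v(t)+e_{J,m}(t),
$$

where $\sup_t|e_{J,m}(t)|\to0$ in probability as $m\to\infty$ and then $J\to\infty$. Theorem 1(ii) gives the same approximation for $h_v[u(t)]$. By (B5) and induction on the level, the paths $h^m_v$ converge to $h_v[u(\cdot)]$, jointly with $(\Xi_m,r(0),U^m)$. In particular $r_0=g_o(0)$, and the full sequence is tight.

Let $\hat g^m_v$ be defined by (5) from $\xi^m$ and $h^m$. By Lemma 10 and induction from the root, $\int_0^\infty|g_v^m-\hat g^m_v|\,dt\to0$ in probability. Hence $U^m_v(t)+\int_0^tK_v\hat g^m_v\to0$ in probability. For finite $t$ this expression is a continuous function of finitely many marks and paths, so (4) holds in the limit. The last bound in (6) follows from Theorem 3 on letting $\lambda'\uparrow\lambda$. ∎

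For uniqueness, we treat each subtree as a system with an input and an output. Let $v\ne o$, and let $p:[0,T]\to\mathbb R^n$ be continuous. A *response* of $v$ to the *drive* $p$ is a bounded map $u:[0,T]\to\ell^2(\mathbb T_v;\mathbb R^n)$, with continuous coordinates, that solves (4) on $\mathbb T_v$. Here $g_v=\phi'(h_v)\odot p$, and the lower signals are given by (5).

Write $F_v(t)=\phi(h_v(t))$. The zero map is a response to the zero drive. In a response of $v$, or in a tree flow, the child $vj$ responds to the drive $\xi_{vj}g_v$, and

$$
h_v(t)-h_v(0)=-K_v\int_0^tg_v+\sum_j\xi_{vj}\big(F_{vj}(t)-F_{vj}(0)\big). \tag{18}
$$

Using the initial pre-activations and (11), define recursively

$$
Q_v=\max_a\frac{S_{v,a}}{1+|h_{v,a}(0)|},\qquad M_{v,a}=\sup_j|\xi_{vj}|N_{vj,a},\qquad N_{v,a}=8\,\omega(h_{v,a}(0))\big(M_{v,a}+S_{v,a}^2+Q_v^2\big),
$$

with $M_{v,a}=0$ at level 1.

**Lemma 11.** *If $\gamma>\alpha$, then $\mathbb E N_{v,a}^\alpha<\infty$. Consequently $\xi_{vj}N_{vj,a}\to0$ almost surely as $j\to\infty$.*

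*Proof.* Write $h=h_{v,a}(0)$ and $V_v=Q_v^2+M_{v,a}/(1+|h|)$. Then $N_{v,a}\le Ce^{-\mu|h|/2}V_v$. We show that $V_v$ has a finite moment of some order greater than $\alpha$.

Since $\gamma>\alpha$, we have $\beta_1>2\alpha$, and Lemma 8 gives such a moment for $Q_v^2$. This settles level 1.

Suppose that $V_{v1}\in L^{\beta'}$ with $\beta'>\alpha$. For $\beta>\alpha$ close enough to $\alpha$, Hölder's inequality gives

$$
\mathbb E\big[N_{v1,a}^\beta\,|F_{v1,a}(0)|^{\alpha-\beta}\big]\le C\,\mathbb E\big[V_{v1}^\beta\,\psi(h_{v1,a}(0))^{\beta-\alpha}\big]<\infty .
$$

By Lemma 7, $M_{v,a}/(1+|h|)\in L^\beta$, which closes the induction. The last claim follows from $|\xi_{vj}|\asymp j^{-1/\alpha}$ and the Borel–Cantelli lemma. ∎

Below, $\Delta$ denotes the difference between two responses or two flows.

**Lemma 12.** *Assume B$(\gamma)$ with $\gamma>\alpha$. Consider responses of $v$ to two drives, each satisfying $\sum_aN_{v,a}\int_0^T|p_a|\le1$. Then, for $t\le T$,*

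$$
|\Delta F_{v,a}(t)|\le G_{v,a}\sum_{a'}G_{v,a'}\int_0^t|\Delta p_{a'}| .
$$

*Proof.* We use induction on the level; the argument covers level 1 with no children. Drop the index $v$ and put $\omega_a=\omega(h_a(0))$. Suppose first that both responses satisfy

$$
|h_a(s)-h_a(0)|\le(1+|h_a(0)|)/4\qquad\text{for all }a\text{ and all }s\le t. \tag{19}
$$

By (10), $|g_a|\le\omega_a|p_a|$ on $[0,t]$. The drives of every child then meet the hypothesis on $[0,t]$, because

$$\sum_aN_{vj,a}|\xi_{vj}|\int_0^t|g_a|\le\sum_aM_a\omega_a\int_0^t|p_a|\le1 .$$

By (18), the induction hypothesis and the Cauchy–Schwarz inequality,

$$
|\Delta h_a(t)|\le\sum_{a'}\Big(\kappa+\sum_j\xi_{vj}^2G_{vj,a}G_{vj,a'}\Big)\int_0^t|\Delta g_{a'}|\le S_a\,e(t),\qquad e(t)=\sum_{a'}S_{a'}\int_0^t|\Delta g_{a'}|. \tag{20}
$$

Apply (20) to one of the responses and the zero response. Since $QS_{a'}\omega_{a'}\le N_{a'}/8$,

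$$
|h_a(t)-h_a(0)|\le(1+|h_a(0)|)\sum_{a'}QS_{a'}\omega_{a'}\int_0^t|p_{a'}|\le(1+|h_a(0)|)/8 .
$$

This improves strictly on (19). By continuity, each response satisfies (19) on all of $[0,T]$.

Now (10) gives $|\Delta g_a|\le\omega_a|\Delta p_a|+\omega_a|p_a|\,|\Delta h_a|$. With (20),

$$
e'(t)\le\sum_a\omega_aS_a|\Delta p_a|+e(t)\sum_a\omega_aS_a^2|p_a| .
$$

The coefficient of $e(t)$ has integral at most $1/8$. Grönwall's inequality yields $e(t)\le2\sum_a\omega_aS_a\int_0^t|\Delta p_a|$. Finally $|\Delta F_a(t)|\le\omega_aS_a\,e(t)$, and $C_*^2\ge2$. ∎

**Proof of Theorem 4(ii).** We prove the following by induction on the level. For each $s<\infty$ there is $\Lambda<\infty$ such that two responses of $v$ (two tree flows, if $v=o$) with $\int_0^T|g_v|\le s$ satisfy

$$
|\Delta h_v(t)|\le\Lambda\int_0^t|\Delta g_v|\qquad(t\le T). \tag{21}
$$

This is clear at level 1.

For $v\ne o$ we have $|g_v|\le C|p|$ and $|\Delta g_v|\le C|\Delta p|+C|p|\,|\Delta h_v|$. So (21) and Grönwall's inequality imply

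$$
|\Delta h_v(t)|+|\Delta F_v(t)|\le\Lambda'\int_0^t|\Delta p|, \tag{22}
$$

where $\Lambda'$ depends only on the subtree and on a bound for $\int_0^T|p|$.

For the induction step we use (18). By Lemma 11, Lemma 12 applies to all children outside a finite set, which depends only on $s$ and the marks. Their total contribution to $\Lambda$ is at most $C\sum_{j,a}\xi_{vj}^2G_{vj,a}^2$, which is finite by Lemma 8. The remaining children are covered by (22). This proves (21).

At the root $|\Delta g_o|\le|\Delta h_o|$, so (21) forces $\Delta h_o=0$ and $\Delta g_o=0$. Descending the tree with (22), all the $h_v$ and $g_v$ agree. By (4), so do the $u_v$.

Every limit point in part (i) is thus carried by the graph of the same function of $\Xi$, and the limit points coincide. ∎

### A.5 Proof of Theorem 5

Only B$(\gamma)$ for some $\gamma>0$ is assumed here.

**Lemma 13.** *Almost surely, for every $v$,*

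$$
h_v(t)-h_v(0)=-H_v\int_0^tg_v+o(s)\qquad(s\to0),
$$

*uniformly over $t$ and over the responses of $v$ (the tree flows, if $v=o$) with $\int_0^t|g_v|\le s$.*

*Proof.* We first show by induction that every response satisfies

$$
|F_v(t)-F_v(0)|_\infty\le\sum_a\tilde G_{v,a}^2\int_0^t|p_a|. \tag{23}
$$

By (18) and the bound for the children, $|h_v(t)-h_v(0)|_\infty\le\sum_a\tilde S_{v,a}^2\int_0^t|g_{v,a}|$. Until the left-hand side first reaches $1/4$, (10) gives $|g_{v,a}|\le\omega(h_{v,a}(0))|p_a|$. Hence, for all $t$,

$$
\min\big\{|h_v(t)-h_v(0)|_\infty,\ 1/4\big\}\le\sum_a\omega(h_{v,a}(0))\,\tilde S_{v,a}^2\int_0^t|p_a| .
$$

Since $|\phi(y)-\phi(y')|\le C_*^2\min\{|y-y'|,1/4\}$, (23) follows.

We now prove the lemma, again by induction. At level 1 it holds with no error. Suppose that it holds at a vertex $w\ne o$, and let $\int_0^t|p|\le s$. Then $h_w=h_w(0)+O(s)$ on $[0,t]$, so $\int_0^tg_w=D_w\int_0^tp+O(s^2)$. Therefore

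$$F_w(t)-F_w(0)=-D_wH_wD_w\int_0^tp+o(s).$$

Apply this to the children of $v$. The $j$-th term of the series in (18) equals $-\xi_{vj}^2D_{vj}H_{vj}D_{vj}\int_0^tg_v+o(s)$. By (23) and $(D_wH_wD_w)_{aa}\le\tilde G_{w,a}^2$, the error is also at most $Cs\,\xi_{vj}^2\sum_a\tilde G_{vj,a}^2$. This is summable in $j$ by Lemma 8. Dominated convergence and (3) complete the step. ∎

**Proof of (i).** By Lemma 13, every tree flow has $\dot h_v(0)=-H_vg_v(0)$, where $g_v(0)=\Pi_vg_o(0)$. Since $\phi'>0$, the diagonal entries of $\Pi_v$ are non-zero and have the same sign. Since $b_o$ has a density, $g_o(0)\ne0$ almost surely.

Above level 1, $H_v$ is positive definite, so $\dot h_v(0)\ne0$. At level 1, $K^{(1)}g_v(0)=0$ would imply $\sum_ag_{v,a}(0)=0$. This sum is an affine function of $b_o$ with non-zero slope, so it is almost surely non-zero.

Under every limit point in Theorem 4(i), the path $\phi(h_v(\cdot))$ is therefore almost surely non-constant. Tightness and the portmanteau theorem give the claim. ∎

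**Proof of (ii).** Let $P=\int_0^\infty g_o$, a vector supported on the training indices. By (6), $\int_0^\infty|g_o|\le|z|/\lambda$ and $\|u(\infty)\|\le C|z|$. Lemma 13 and Theorem 1(ii) give, respectively,

$$
h_o(\infty)-h_o(0)=-H^*P+o(|z|)\quad(z\to0),\qquad h_o(\infty)-h_o(0)=-KP+O(|z|^\rho).
$$

By (6), the training coordinates of the left-hand side equal $z$. Solving for $P$ and reading off coordinate $n$ gives both expansions.

It remains to compare the two row vectors. Let $c\in\mathbb R^n$ have $c_X=-K_{XX}^{-1}K_{Xn}$, $c_n=1$, and zeros elsewhere. Then $(Kc)_X=0$, and the row vectors agree if and only if $((H^*-K)c)_X=0$.

As $\phi$ is strictly increasing, $|\phi|<1$, so the entries of $K$ are positive. Hence $c_a\ne0$ for some $a\le k$. For this $a$,

$$
((H^*-K)c)_a=\sum_j\xi_j^2V_j,\qquad
V_j=\phi'(\tilde h_{j,a}+b_j)\sum_{a'}(H_j)_{aa'}\,c_{a'}\,\phi'(\tilde h_{j,a'}+b_j).
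$$

Here $j$ runs over the children of the root, and $\tilde h_j=h_j[0]-b_j\mathbf 1$. The pair $(H_j,\tilde h_j)$ is independent of $b_j$. The coordinates of $\tilde h_j$ are distinct, by the proof of Theorem 1(iv).

Distinct translates of the non-zero integrable function $\phi'$ are linearly independent, as one sees by taking Fourier transforms. Since $(H_j)_{aa}c_a\ne0$, $V_j$ is a continuous function of $b_j$ that does not vanish identically. Thus $\mathbb P(V_j\ne0)>0$. By (B1), $\sum_j\xi_j^2V_j$ has a non-degenerate Stable law, so it is almost surely non-zero. ∎

**Proof of (iii).** Suppose that such $c_m$ exist. Subtracting the relation for $Y=0$ from the relations for the unit vectors shows, by Theorem 4(i), that $c_m$ is tight.

By a diagonal argument, along a subsequence $\Xi_m$, $c_m$ and the trajectories for all $Y\in\mathbb Q^k$ converge jointly. Call $c_\infty$ the limit of $c_m$. Almost surely, for every rational $Y$, there is a tree flow satisfying (6) with

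$$h_{o,n}(\infty)-h_{o,n}(0)=\langle c_\infty,z\rangle .$$

The corresponding values of $z$ are dense in $\mathbb R^k$. Letting $z\to0$ and $|z|\to\infty$ within this set, part (ii) identifies $c_\infty^T$ with both $H^*_{nX}(H^*_{XX})^{-1}$ and $K_{nX}K_{XX}^{-1}$. These differ almost surely, which is a contradiction. ∎

## Appendix B

**(B1) Stable laws and series** (Samorodnitsky and Taqqu, 1994, Chapters 1 and 2; LePage et al., 1981). A non-degenerate Stable law of index less than 2 has a density, and finite moments of all orders below its index. The density of $\mathrm{St}(\alpha,\sigma)$ is positive and at most $C(1+|z|)^{-1-\alpha}$.

Let $(\xi_j)$ be the Poisson points of Section 2. Then $j|\xi_j|^\alpha\to C_\alpha$ almost surely. If $m$ i.i.d. $\mathrm{St}(\alpha,1)$ variables are ranked by modulus and divided by $m^{1/\alpha}$, they converge to $(\xi_j)$ in finite-dimensional distributions. For i.i.d. variables $V_j$ independent of $(\xi_j)$:

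- if $\mathbb E|V_1|^\alpha<\infty$, then $\sum_j\xi_jV_j$ converges almost surely and has law $\mathrm{St}(\alpha,(\mathbb E|V_1|^\alpha)^{1/\alpha})$;
- if $p>\alpha$ and $\mathbb E|V_1|^{\alpha/p}<\infty$, then $\sum_j|\xi_j|^pV_j$ converges absolutely and is strictly $(\alpha/p)$-Stable, and it is non-degenerate unless $V_1=0$ almost surely.

The vector versions follow by taking linear functionals.

**(B2) Contraction principle** (Ledoux and Talagrand, 1991, Theorem 4.12). If $\mathcal T\subset\mathbb R^m$ is bounded and the maps $\varphi_i$ are $\Lambda$-Lipschitz with $\varphi_i(0)=0$, then

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\le2\Lambda\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big| .$$

**(B3) Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let an $m\times m$ matrix have independent centered entries, bounded by $M$ and with variances at most $\sigma^2/m$. Its operator norm exceeds $t$ with probability at most $2m\exp\{-t^2/(2\sigma^2+2Mt/3)\}$.

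**(B4) Mecke formula** (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\mathcal P$ with σ-finite intensity $\nu$ and a measurable $f\ge0$,

$$\mathbb E\sum_{x\in\mathcal P}f(x,\mathcal P)=\int\mathbb E f(x,\mathcal P+\delta_x)\,\nu(dx).$$

**(B5) Approximation theorem** (Billingsley, 1999, Theorem 3.2). In a separable metric space, suppose that $V_{J,m}\to V_J$ in distribution as $m\to\infty$, and $V_J\to V$ in distribution as $J\to\infty$. If $\lim_J\limsup_m\mathbb P(\operatorname{dist}(V_{J,m},V'_m)>\epsilon)=0$ for all $\epsilon>0$, then $V'_m\to V$ in distribution.
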